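# RANDOM SUBSPACE LAWGD WITHOUT TRAJECTORY ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Random subspace descent makes Laplacian Adjusted Wasserstein Gradient Descent (LAWGD) computable by fitting each step on $m$ random ridge potentials. Its known rates assume a descent inequality and a bound on the unknown law at every iteration. We remove both assumptions for all smooth targets on the torus. For frequencies drawn in proportion to $|k|^{-a}$ and an initial log-density in $H^s$, the expected KL divergence after $n$ steps of size $\eta$ is $O(e^{-c\eta n}+(\eta mn)^{-2s/a})$, outside an event whose probability is polynomially small in $m$. The initial law may be far from the target, and the polynomial term is sharp. We also obtain a finite-particle guarantee and show that the descent assumption can fail on $\mathbb R^d$, even for a Gaussian target.

## 1 INTRODUCTION

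LAWGD (Chewi et al., 2020) decreases the KL divergence at a target-independent rate, at the price of inverting the Langevin generator. *Random Subspace Descent for Probability Flows* (Anonymous, 2027), cited below as [RSD], replaces this inversion by a projection onto a few random ridge potentials. Its main result, Theorem 4.3, gives geometric or $O(1/n)$ decay if every iterate satisfies two conditions. The step must obey a descent inequality, and the sampling law must represent the current direction well. For LAWGD, [RSD] verifies these conditions only for translations of a Gaussian and for product measures perturbed in one factor. It leaves the general descent inequality and the particle error open.

The obstacle is that each step is a nonlinear change of variables. It can move the error to frequencies that are rarely sampled, so a condition that holds initially may be lost later.

Our key idea is to measure a state by the expected total length of the steps that the *linearized* algorithm would take from it. This length is bounded by the Wiener norm of the error, however slowly the algorithm converges. Near the target, its expected decrease pays for the growth of a Sobolev norm, and the two quantities combine into a supermartingale.

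**Contributions.** Our main contribution is a rate for random subspace LAWGD whose hypotheses concern only the target, the sampling law, and the initial law (Theorem 4.1). We complement it with three results:

- a matching lower bound for the nonlinear scheme (Theorem 4.2);
- a positive answer to the descent question on the torus and a counterexample on $\mathbb R^d$ (Proposition 4.3);
- a guarantee with polynomially many particles (Corollary 4.4).

**Related work.** The closest results are those of Chizat et al. (2026a; 2026b), who prove sharp polynomial rates on the torus for kernel discrepancy flows and the Stein variational gradient flow. We follow their strategy of propagating a Sobolev norm and interpolating. Their polynomial rates concern deterministic continuous-time flows started near the target, and their KL theorem requires, in our notation, $2s>a$. We treat random discrete projections, allow distant initial laws when $m$ is large, and need no relation between $s$ and $a$. They allow real $s>d/2$, whereas we take integers $s>d/2+1$.

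Gan et al. (2026) combine a maximum principle with a logarithmic elliptic estimate for a continuous flow with exact Poisson solves. Our initial phase uses the same combination, with the estimate going back to Beale et al. (1984). Xu & Li (2026) analyze Wasserstein coordinate descent under a smoothness assumption on the objective. For linear problems, rates under source conditions are due to Griebel & Oswald (2018) and Berthier et al. (2020), among others. Güntürk & Thao (2019) bound the path length of relaxed projections onto finitely many subspaces under a regularity condition. Other borrowed tools are credited where they appear.

## 2 BACKGROUND

### 2.1 The projected step

Let $\pi\propto e^{-V}$, $\mathcal L=-\Delta+\nabla V\cdot\nabla$, $f_n=d\mu_n/d\pi-1$, and $F_n=\mathsf{KL}(\mu_n\|\pi)$. The full LAWGD potential is $u_{\star,n}=\mathcal L^{-1}f_n$. Given trial potentials $(\varphi_k)_{k\in A}$, the scheme of [RSD] forms

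$$G_{kl}=\mathbb E_\pi[\mathcal L\varphi_k\,\mathcal L\varphi_l],\qquad b_k=\mathbb E_{\mu_n}[\mathcal L\varphi_k],\qquad z=G_A^{-1}b_A,$$

where the subscript $A$ denotes restriction. It then sets

$$u_n=\sum_{k\in A}z_k\varphi_k,\qquad \mu_{n+1}=(\mathrm{id}-\eta\nabla u_n)_\#\mu_n. \tag{1}$$

The captured dissipation is $\mathcal D_n=\mathbb E_{\mu_n}[\mathcal Lu_n]=z^\top G_Az$.

### 2.2 Conditional rates

Theorem 4.3 of [RSD] assumes that, for some $c>0$ and all small $\eta$,

$$F_{n+1}\le F_n-c\eta\,\mathcal D_n\quad\text{almost surely, for all }n. \tag{2}$$

Part (a) gives geometric decay if a fixed fraction of the full dissipation is captured in conditional expectation at every step. Part (b) gives $\mathbb EF_n=O(R_0^2/(\eta n))$ if $R_\nu(u_{\star,n})\le R_0$ at every step. Here the random-feature norm $R_\nu(u)$ is the least $L^2(\nu)$ norm of a coefficient function representing $u$ as a $\nu$-average of normalized trial potentials.

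## 3 RANDOM FOURIER PROJECTIONS ON THE TORUS

Let $V$ be any smooth function on the standard torus $\mathbb T^d$, equipped with normalized Lebesgue measure. The Fourier ridges

$$e_k(x)=\cos(k\cdot x)+\sin(k\cdot x),\qquad k\in\mathbb Z^d,$$

form an orthonormal basis. We use $\varphi_k=e_k/|k|^2$ for $k\in\mathbb Z^d_*=\mathbb Z^d\setminus\{0\}$. At step $n$, the set $A_n$ consists of the distinct values among $m$ fresh independent draws from a fixed law $\nu$.

**Assumption 3.1.** *We have $\nu_k=\omega(|k|)$, where $\omega$ is positive and nonincreasing on $[1,\infty)$, and $2^{-a}\le\omega(2r)/\omega(r)\le2^{-a'}$ for some $1<a'\le a$.*

The frequency resolved by $t$ draws is

$$K(t)=\max\big(\{1\}\cup\{2^j: j\in\mathbb N,\ t\,\omega(2^j)\ge1\}\big).$$

Two examples are useful.

1. The *power law* $\omega\propto r^{-a}$, with $a>d$, has $K(t)\asymp(1+t)^{1/a}$.
2. The *logarithmic law* $\omega\propto r^{-d}\log^{-2}(2r)$, with $d\ge2$, has $K(t)\asymp(t/\log^2t)^{1/d}$ for large $t$.

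## 4 THEORY

We give the rate first, followed by its sharpness, the descent inequality, and the particle guarantee. Appendix A collects the supporting estimates, and Appendix B contains the proofs.

### 4.1 Expected convergence

**Theorem 4.1 (Rates from the initial law).** *Let Assumption 3.1 hold, let $s>d/2+1$ be an integer, and let $M>0$. There are $\eta_0,c,C,\gamma>0$, depending only on $d,V,\nu,s,M$, with the following property. If $\|\log(d\mu_0/d\pi)\|_{H^s}\le M$, $0<\eta\le\eta_0$, and $m\ge1$, then there is an event $\Omega_0$ with*

$$\mathbb P(\Omega_0)\ge1-C(F_0/m)^\gamma$$

*such that the following hold for all $n$.*

*(a) On $\Omega_0$, we have $|\log(d\mu_n/d\pi)|\le C$, $\eta\|\nabla^2u_n\|_\infty\le\frac12$, and $F_{n+1}\le F_n-\frac\eta2\mathcal D_n$.*

*(b) On $\Omega_0$, we have $\sup_j\|f_j\|_{H^s}<\infty$. Moreover, $\mathbb E[\|f_n\|_{H^s}^2\mathbf 1_{\Omega_0}]\le C$.*

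*(c) The last iterate satisfies*

$$\mathbb E[F_n\mathbf 1_{\Omega_0}]\le C\big(e^{-c\eta n}+K(\eta mn)^{-2s}\big). \tag{3}$$

Thus one ridge per step suffices near the target, and a fixed large $m$ handles any positive initial density in $H^s$. Neither $m$ nor $\eta$ has to change with the accuracy or the horizon.

For the power law, Lemma A.1 gives

$$R_\nu(u_{\star,n})\asymp\|f_n\|_{H^{a/2}}.$$

This allows a direct comparison with part (b) of the theorem in [RSD].

| Initial regularity | Theorem 4.3(b) of [RSD] | Polynomial term in (3) |
|---|---|---|
| $2s<a$ | inapplicable when $R_\nu(u_{\star,0})=\infty$ | $(\eta mn)^{-2s/a}$ |
| $2s=a$ | $(\eta n)^{-1}$, assuming (2) and a bound on $R_\nu$ at every step | $(\eta mn)^{-1}$, with $R_\nu$ bounded only initially |
| $2s>a$ | the same conditional $(\eta n)^{-1}$ | $(\eta mn)^{-2s/a}$, faster than $1/n$ |

The factor $m$ could also be extracted, conditionally, from inequality (13) of [RSD]. The main gain is that descent and regularity along the trajectory are now conclusions.

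Repetition suppresses the exceptional event. If $\mathbb P(\Omega_0)\ge\frac12$, the best of $\mu_0$ and $j$ independent runs has unconditional expected KL at most twice the right side of (3), plus $2^{-j}F_0$. To see this, consider the first run for which $\Omega_0$ occurs.

### 4.2 Lower bounds

**Theorem 4.2 (Sharpness).** *Let $V=0$, and fix $s,M$ as above. For all $\eta,m,n$ there is an initial law with $\|\log(d\mu_0/d\pi)\|_{H^s}\le M$ such that, with probability at least $3/4$:*

*(a) $F_n\ge cK(\eta mn)^{-2s}$, under Assumption 3.1;*

*(b) $F_n\ge c(1+\eta mn)^{-2s/d}$, if $d\ge2$ and $\nu$ is replaced by any given deterministic sequence of laws on $\mathbb Z^d_*$.*

*The constant $c>0$ depends only on $d,s,M$ and, in (a), on $\nu$.*

The polynomial term in (3) is therefore optimal. The logarithmic law is within logarithmic factors of the best nonadaptive sampling schedule, for every admissible $s$ at once.

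### 4.3 The descent inequality

**Proposition 4.3.** *(a) On $\mathbb T^d$, there is $c_V>0$ such that (2) holds with $c=\frac12$ whenever $\eta\le c_V/m$. This is true for every sampling law on $\mathbb Z^d_*$ and every $\mu_0$ with $F_0<\infty$.*

*(b) On $\mathbb R^d$, let $\pi=\mathcal N(0,I)$ and $\mu_0=\mathcal N(0,\frac32I)$. Use $m\ge2$ independent ridges $\cos(\xi\cdot x+\beta)$ per step, with $\xi\sim\mathcal N(0,I)$ and an independent uniform phase $\beta$. For every $c>0$, condition (2) is false for all sufficiently small $\eta$.*

The violation in (b) has positive probability, which we do not claim is large.

### 4.4 Particles

Algorithm 1 of [RSD] estimates $b$ from $N$ transported particles, initially i.i.d. from $\mu_0$. It estimates $G$ from independent target samples, of which we also take $N$, and solves $(\widehat G_A+\varepsilon I)\widehat z=\widehat b_A$. Let $\widehat T$ be the composition of its first $n$ fitted maps.

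**Corollary 4.4.** *In the setting of Theorem 4.1, take the power law and $\eta=\eta_0$. There are constants $C_1,C_2,C$ such that, if $m\ge2$, $n=\lceil C_1\log m\rceil$, $N\ge m^{C_2}$, $0<\varepsilon\le N^{-1/2}$, and $0<\delta<1$, then*

$$\mathsf{KL}(\widehat T_\#\mu_0\|\pi)\le C\delta^{-1}m^{-2s/a}$$

*with probability at least $1-\delta-Cm^{-\gamma}$.*

## 5 CONCLUSION

On the torus, random subspace LAWGD maintains the regularity that its analysis needs. Its worst-case rate is determined by the initial smoothness and the tail of the sampling law.

Our results concern LAWGD, and they do not replace the conditional theorem of [RSD] for MMD or Sobolev descent. The constants depend on the dimension and the target. Rates from distant initial laws with small $m$, and rates on $\mathbb R^d$, are not settled here.

## A SUPPORTING THEORY

Constants may depend on $d,V,\nu,s$, but never on $m,\eta,n$ or the sampled set. We always take $\eta\le1$.

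### A.1 Weighted bounds for the projection

We identify a function with its coefficients in the basis $(e_k)$. We write $\|\cdot\|$ for the $L^2$ norm and $\|\cdot\|_1$ for the $\ell^1$ norm of the coefficients. With $\widehat y$ the usual Fourier transform, the Wiener norms

$$\|y\|_{\mathbb A^j}=\sum_k(1+|k|)^j|\widehat y(k)|$$

are submultiplicative, and $\|y\|_{\mathbb A^0}\asymp\|y\|_1$.

Our state variable is $y=\sqrt\pi f$, so that $\|y\|^2=\chi^2(\mu\|\pi)\ge F$. Put $u_\zeta=\sum_k\zeta_k\varphi_k$ and $Q\zeta=\sqrt\pi\,\mathcal Lu_\zeta$. Since $\mathcal L:H^2/\mathbb R\to L^2_0(\pi)$ is an isomorphism, so is $Q:\ell^2(\mathbb Z^d_*)\to\mathcal H=\{\sqrt\pi\}^\perp$. We have

$$G=Q^*Q,\qquad b=Q^*y,\qquad z=G_A^{-1}b_A,\qquad \mathcal D=\|Qz\|^2.$$

The full potential has coefficients $z_\star=G^{-1}b$, and $y=Qz_\star$.

Let $p(r)=1-(1-\omega(r\vee1))^m$ and $p_k=p(|k|)$. Thus $\mathbb P(k\in A)=p_k$ for $k\ne0$. The function $p$ is nonincreasing. Concavity of $x\mapsto1-(1-x)^m$ and the bound $(1-x)^m\le e^{-mx}$ give

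$$p(2r)\ge2^{-a}p(r),\qquad p(r)\ge\tfrac12\min\{1,m\,\omega(r\vee1)\}. \tag{4}$$

Let $\mathsf d(k,l)=\min_\pm|k\pm l|$. Call a matrix *localized* if its entries are $O((1+\mathsf d(k,l))^{-j})$ for every $j$. Multiplication by a smooth function is localized. Because

$$\mathcal L\varphi_k=e_k+|k|^{-2}(k\cdot\nabla V)e_{-k},$$

so are $Q$, $Q^*$, and $G$.

A *weight* is an even positive sequence $w$ on $\mathbb Z^d$, and $\langle y,y'\rangle_w=\sum_kw_k^2y_ky'_k$. By evenness, the associated norm is the same in the basis $(e_k)$ and in the Fourier basis. For $\ell,R\ge1$, a weight is

- *temperate* of order $\ell$ if $w_k\le C_ww_l(1+|k-l|)^\ell$;
- *$R$-slow* of order $\ell$ if $w_k\le w_l(1+|k-l|/R)^\ell$.

In both definitions, evenness lets us replace $|k-l|$ by $\mathsf d(k,l)$. By (4), $p$ is temperate of order $a$, uniformly in $m$. We use three elementary facts.

**(W1)** A temperate weight agrees within a factor $C_wR^\ell$ with the $R$-slow weight $\sup_lw_l(1+|k-l|/R)^{-\ell}$.

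**(W2)** Localized matrices are bounded in every temperate norm, by Schur's test.

**(W3)** If $w$ is $R$-slow, convexity gives $|w_k/w_l-1|\le R^{-1}(1+\mathsf d(k,l))^\ell$. Hence, for localized $X$, the matrices $w^{\pm1}Xw^{\mp1}-X$ have norm $O(1/R)$ in every temperate norm.

The first lemma is a version of the weighted stability of finite sections (Gröchenig et al., 2006).

**Lemma A.1 (Stability).** *If $w$ is temperate, then $G_A^{-1}$ is bounded in $\|\cdot\|_w$, uniformly over $A\subseteq\mathbb Z^d_*$. For $y\in\mathcal H$,*

$$\|Qz\|_w\asymp\|z\|_w\le C\|y\|_w,\qquad\|z_\star\|_w\asymp\|y\|_w,\qquad\mathbb E\|z\|_w^2\asymp\|y\|_{w\sqrt p}^2.$$

*The constants depend on $w$ only through $C_w$ and $\ell$.*

*Proof.* By (W1), we may assume that $w$ is $R$-slow with $R$ large. The matrix $X=I-G/\|G\|$ has $\ell^2$ norm less than one, so (W3) gives $\|wXw^{-1}\|\le1-c$. Principal submatrices obey the same bound. Therefore the series $G_A^{-1}=\|G\|^{-1}\sum_jX_A^j$ converges in the weighted operator norm, uniformly in $A$.

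Together with (W2), this gives $\|z\|_w\asymp\|b_A\|_w$. The identities $z=G^{-1}Q^*Qz$ and $y=QG^{-1}b$ give $\|Qz\|_w\asymp\|z\|_w$ and $\|b\|_w\asymp\|z_\star\|_w\asymp\|y\|_w$. Finally, $\mathbb E\|b_A\|_w^2=\|b\|_{w\sqrt p}^2$, and $w\sqrt p$ is temperate. ∎

**Lemma A.2 (Coercivity).** *There is $R\ge1$ such that every $R$-slow weight $w$ of order $s+d+a$ satisfies*

$$\mathbb E\langle y,Qz\rangle_w\ge c\|y\|_{w\sqrt p}^2 \tag{5}$$

*for $y\in\mathcal H$ with $\|y\|_w<\infty$. The weight $\sigma_k=(1+|k|^2/R^2)^{s/2}$ is of this kind, and for every draw it also satisfies*

$$\langle y,Qz\rangle_\sigma\ge c\|z\|_\sigma^2-C\|y\|_{H^{s-1}}^2. \tag{6}$$

*Proof.* Put $\zeta=wz$, $Q_\pm=w^{\pm1}Qw^{\mp1}$, and $X=Q_+-Q_-$. Since $w^2z$ is supported on $A$, the normal equations give $\langle Qw^2z,y-Qz\rangle=0$. This reads $\langle Q_-\zeta,wy\rangle=\langle Q_-\zeta,Q_+\zeta\rangle$. For large $R$, (W3) therefore gives

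$$\langle y,Qz\rangle_w=\langle Q_-\zeta,Q_+\zeta\rangle+\langle X^*wy,\zeta\rangle\ge c\|\zeta\|^2-C\|(X^*wy)_A\|^2. \tag{7}$$

By (W3) again,

$$\mathbb E\|(X^*wy)_A\|^2=\|X^*wy\|_{\sqrt p}^2\le CR^{-2}\|y\|_{w\sqrt p}^2.$$

Lemma A.1 gives $\mathbb E\|\zeta\|^2\ge c\|y\|_{w\sqrt p}^2$. These constants do not depend on $R$, since $w$ is temperate with $C_w=1$. Taking $R$ large proves (5).

Fix this $R$. The weight $\sigma$ is $R$-slow of order $s$ because $x\mapsto(1+|x|^2)^{1/2}$ is 1-Lipschitz and at least one. Moreover,

$$|\sigma_l/\sigma_k-\sigma_k/\sigma_l|\le C(1+\mathsf d(k,l))^{s+1}/(1+|l|).$$

This follows from the mean value theorem when $\mathsf d(k,l)\le|l|/2$, and from temperateness otherwise. Schur's test gives $\|X^*\sigma y\|\le C\|y\|_{H^{s-1}}$, so (7) implies (6). ∎

### A.2 The length of the linearized trajectory

Run the linear iteration $y_{n+1}=y_n-\eta Qz_n$ from $y_0=y\in\mathcal H$, where $z_n=G_{A_n}^{-1}(Q^*y_n)_{A_n}$. Define

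$$\Lambda(y)=\eta\sum_{n\ge0}\mathbb E\|z_n\|_1.$$

Each $z_n$ is linear in $y$, so $\Lambda$ is a seminorm wherever it is finite. Conditioning on the first draw gives

$$\Lambda(y)=\eta\,\mathbb E\|z\|_1+\mathbb E\Lambda(y-\eta Qz). \tag{8}$$

**Lemma A.3 (Finite length).** *For $\eta\le c$, we have $\Lambda(y)\le C\|y\|_1$.*

*Proof.* Fix $j\in\mathbb Z^d$ and let $w_k=(1+\mathsf d(k,j)/R)^d$. By (W1), choose an $R$-slow weight $q\asymp p$ of order $a$. Suppose first that $\|y\|_w<\infty$, and put $U_i(n)=\mathbb E\|y_n\|_{wq^{i/2}}^2$. Expanding the square and using (5) and Lemma A.1 gives, for small $\eta$,

$$U_i(n+1)\le U_i(n)-c\eta\,U_{i+1}(n),\qquad i=0,1,2.$$

Thus $U_i(n)\ge c\eta\sum_{n'\ge n}U_{i+1}(n')$. Applying this once, and then three times, yields

$$\eta\sum_nU_1(n)+\eta^3\sum_n\binom{n+2}2U_3(n)\le C\|y\|_w^2.$$

By Lemma A.1, it follows that

$$\eta\sum_n\mathbb E\sum_kw_k^2\big(1+(\eta np_k)^2\big)z_{n,k}^2\le C\|y\|_w^2.$$

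On the other hand, comparison with an integral gives

$$\eta\sum_n\mathbb E\sum_{k\in A_n}\frac{w_k^{-2}}{1+(\eta np_k)^2}=\sum_{k\neq0}w_k^{-2}\sum_n\frac{\eta p_k}{1+(\eta np_k)^2}\le3\sum_kw_k^{-2}\le C.$$

Since $z_n$ is supported on $A_n$, Cauchy–Schwarz gives $\Lambda(y)\le C\|y\|_w$, uniformly in $j$.

The orthogonal projection $\Pi=QG^{-1}Q^*$ onto $\mathcal H$ is bounded in $\|\cdot\|_w$, and $w_j=1$. Hence $\Lambda(\Pi e_j)\le C$ for all $j$. Writing a general $y\in\mathcal H$ as $\sum_jy_j\Pi e_j$, we conclude by the triangle inequality and Fatou's lemma. ∎

### A.3 One transport step

A superscript $+$ denotes the result of one step of (1). Put

$$\rho=\log(1+f),\qquad\lambda=\|\nabla u\|_\infty+\|\nabla^2u\|_\infty,\qquad E=\|y\|_\sigma^2\asymp\|f\|_{H^s}^2.$$

With $\vartheta=(d/2+1)/s<1$, also put

$$\Theta(y)=\|y\|^{1-\vartheta}E^{\vartheta/2}.$$

Splitting a Fourier series into low and high frequencies gives $\|g\|_{\mathbb A^1}\le C\|g\|^{1-\vartheta}\|g\|_{H^s}^\vartheta$. With Lemma A.1, this shows that for every draw

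$$\|f\|_{\mathbb A^1}\le C\Theta(y),\qquad\lambda\le C\|z\|_1\le C\Theta(y)\le C\sqrt E. \tag{9}$$

If $\eta\lambda\le\frac12$, then $T=\mathrm{id}-\eta\nabla u$ is a diffeomorphism. Change of variables and Taylor's formula give

$$\rho^+\circ T=\rho+V\circ T-V-\log\det\nabla T=\rho-\eta\mathcal Lu+O\big(\eta^2(|\nabla u|^2+|\nabla^2u|^2)\big). \tag{10}$$

We integrate against $\mu$, as in the descent lemma of Korba et al. (2020). Since $\|u\|_{H^2}^2\le C\mathcal D$ and $\lambda^2\le Cm\|z\|^2\le Cm\mathcal D$, we obtain

$$F^+\le F-\eta\mathcal D+C\eta^2\min\{\|1+f\|_\infty,m\}\,\mathcal D. \tag{11}$$

**Lemma A.4 (One step).** *Suppose that $\|f\|_\infty\le B$ and that $\eta\lambda\le\frac12$ for every draw. There are positive constants $\eta_1,\epsilon_0,C,C_0$, also depending on $B$, such that the following hold for $\eta\le\eta_1$.*

*(i) For every draw, $\Theta(y^+)\le C\Theta(y)$ and*

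$$\log(e+E^+)\le\log(e+E)+C\eta\big(\lambda+\|f\|_\infty^{2/s}\big).$$

*(ii) If $\Theta(y)\le\epsilon_0$, then*

$$\mathbb EE^+\le E\big(1+C_0\eta\,\mathbb E\|z\|_1\big),\qquad\mathbb E\Lambda(y^+)\le\Lambda(y)-\tfrac\eta2\,\mathbb E\|z\|_1.$$

*Proof.* **Step 1: interpolation of the step.** For $0\le t\le\eta$, let $T_t=\mathrm{id}-t\nabla u$ and $v_t=-\nabla u\circ T_t^{-1}$. Let $f_t,y_t$ correspond to $(T_t)_\#\mu$. Write $\operatorname{div}_\pi v=\operatorname{div}v-\nabla V\cdot v$ and $h_t=\operatorname{div}_\pi v_t$. Then $\sqrt\pi h_0=Qz$, and

$$(\partial_t+v\cdot\nabla)v=0,\qquad(\partial_t+v\cdot\nabla)f=-(1+f)h. \tag{12}$$

In particular, $\|v_t\|_{C^1}\le C\lambda$ and $\|y_t\|_\infty\le C$. The operator $\mathsf D=\partial_t+v\cdot\nabla+\frac12\operatorname{div}v$ satisfies

$$\tfrac d{dt}\langle g,g'\rangle=\langle\mathsf Dg,g'\rangle+\langle g,\mathsf Dg'\rangle.$$

Assign order $(|\beta|-1)_+$ to $\partial^\beta v$ and order $|\beta|$ to $\partial^\beta y$. Let $[vy]_j$ denote a finite sum of terms $\chi\,\partial^\beta v_i\,\partial^{\beta'}y$ of total order at most $j$, where each $\chi$ is a fixed smooth function. Define $[vv]_j$ and $[vvy]_j$ in the same way. For $|\beta|\le j+1$ and $|\alpha|\le j$, Leibniz's rule in (12) gives

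$$\mathsf D\partial^\beta v=[vv]_j,\qquad\mathsf D\partial^\alpha y=-\partial^\alpha(\sqrt\pi h)+[vy]_j,\qquad\mathsf D^2\partial^\alpha y=[vv]_j+[vvy]_j.$$

Indeed, every term of the commutator $[\partial^\alpha,v\cdot\nabla]$ puts at least one derivative on $v$, so the total order does not increase. The third identity follows by applying the first two to each factor.

We use Moser's inequality (Taylor, 2011, Chapter 13, §3): if $\sum_i|\beta_i|\le j$, then

$$\Big\|\prod_i\partial^{\beta_i}g_i\Big\|\le C\sum_i\|g_i\|_{H^j}\prod_{i'\ne i}\|g_{i'}\|_\infty.$$

Apply it with the $g_i$ among the components of $v,\nabla v,y$, and put $W_j=\|v_t\|_{H^{j+1}}+\lambda\|y_t\|_{H^j}$. This gives

$$\|\mathsf D\partial^\beta v\|\le C\lambda\|v_t\|_{H^{j+1}},\qquad\|\mathsf D\partial^\alpha y\|\le CW_j,\qquad\|\mathsf D^2\partial^\alpha y\|\le C\lambda W_j.$$

By Grönwall's inequality, for $j\in\{0,s\}$,

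$$\|v_t\|_{H^{j+1}}\le C\|v_0\|_{H^{j+1}},\qquad\|y_t\|_{H^j}\le C\big(\|y\|_{H^j}+\eta\|v_0\|_{H^{j+1}}\big). \tag{13}$$

Since $s$ is an integer, $E(t)=\|y_t\|_\sigma^2$ has the form $\sum_{|\alpha|\le s}c_\alpha\|\partial^\alpha y_t\|^2$ with $c_\alpha>0$. Hence

$$E''(t)=2\sum_\alpha c_\alpha\big(\|\mathsf D\partial^\alpha y_t\|^2+\langle\partial^\alpha y_t,\mathsf D^2\partial^\alpha y_t\rangle\big)\le C\big(\|v_0\|_{H^{s+1}}^2+\lambda^2E\big).$$

Taylor's formula now gives

$$E^+\le E-2\eta\langle y,Qz\rangle_\sigma+\eta\mathcal T+C\eta^2\|z\|_\sigma^2+C\eta\lambda E,\qquad\mathcal T=\sum_{|\alpha|\le s}\langle\partial^\alpha y,[v_0y]_s\rangle. \tag{14}$$

These computations hold for smooth $y$ with the trigonometric polynomial $u$ held fixed. Since $y\mapsto y_t$ is then continuous on $H^s$, (13) and (14) extend to $y\in H^s$.

**Step 2: proof of (i).** Lemma A.1 gives $\|v_0\|_{H^{j+1}}\le C\|y\|_{H^j}$. Thus (13) implies

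$$\Theta(y_t)+\|f_t\|_{\mathbb A^1}+\|v_t\|_{\mathbb A^2}\le C\Theta(y). \tag{15}$$

Moser's inequality gives $|\mathcal T|\le C(\lambda+\|f\|_\infty)E$, and interpolation gives $\|y\|_{H^{s-1}}^2\le C\|f\|_\infty^{2/s}(1+E)$. Insert these bounds and (6) into (14). For small $\eta$, the terms in $\|z\|_\sigma^2$ have nonpositive sum, and (i) follows.

**Step 3: the expected energy.** The quantity $\mathcal T$ is a finite sum of integrals

$$\int\partial^\beta v_{0,i}\,\partial^{\beta'}y\;Y,\qquad Y=\chi\,\partial^\alpha y,\qquad(|\beta|-1)_++|\beta'|\le s.$$

An index $k\in A$ contributes to $\partial^\beta v_{0,i}$ the frequencies $\pm k$, with coefficients at most $|z_k||k|^{s-|\beta'|}$. For this index, split $y$ at frequency $|k|$.

The high part of $\partial^{\beta'}y$ has norm at most $C|k|^{|\beta'|-s}\sqrt E$, so it contributes at most $C|z_k|E$. The low part contributes at most $|z_k||k|^s\Gamma_k$, where

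$$\Gamma_k=\sum_\pm\sum_{|l|\le|k|}|\widehat y(l)|\,|\widehat Y(\pm k-l)|.$$

In this sum $|{\pm k}-l|\le2|k|$, so $p_k\le2^ap_{\pm k-l}$ by (4). Young's convolution inequality and (W2) give

$$\|\Gamma\|_{\sqrt p}\le C\|y\|_{\mathbb A^0}\|Y\|_{\sqrt p}\le C\Theta(y)\|y\|_{\sigma\sqrt p}.$$

The sequence $\Gamma$ does not depend on the draw, so $\mathbb E\sum_{k\in A}\Gamma_k^2\le\|\Gamma\|_{\sqrt p}^2$. By Cauchy–Schwarz and Lemma A.1,

$$\mathbb E|\mathcal T|\le CE\,\mathbb E\|z\|_1+C\Theta(y)\|y\|_{\sigma\sqrt p}^2.$$

Taking expectations in (14) and using (5), we find

$$\mathbb EE^+\le E\big(1+C_0\eta\,\mathbb E\|z\|_1\big)-\eta\big(2c-C\Theta(y)-C\eta\big)\|y\|_{\sigma\sqrt p}^2.$$

For small $\epsilon_0$ and $\eta_1$, this proves the first inequality in (ii).

**Step 4: the expected length.** From $\partial_tv=-v\cdot\nabla v$, (15), and Grönwall's inequality, we get $\|v_t\|_{\mathbb A^1}\le C\|v_0\|_{\mathbb A^1}\le C\|z\|_1$. Put $\psi_t=f_t-(\eta-t)h_t$. Then $\sqrt\pi\psi_0=y-\eta Qz$ and $\sqrt\pi\psi_\eta=y^+$, while (12) gives

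$$\partial_t\psi=-\operatorname{div}_\pi(fv)+(\eta-t)\operatorname{div}_\pi(v\cdot\nabla v).$$

The right side has $\mathbb A^0$ norm at most $C\|v_t\|_{\mathbb A^1}(\|f_t\|_{\mathbb A^1}+\|v_t\|_{\mathbb A^2})$. Consequently,

$$\|y^+-(y-\eta Qz)\|_1\le C\eta\,\Theta(y)\|z\|_1.$$

Lemma A.3 and (8) yield $\mathbb E\Lambda(y^+)\le\Lambda(y)-\eta(1-C\Theta(y))\mathbb E\|z\|_1$. Decreasing $\epsilon_0$ completes the proof. ∎

## B PROOFS FOR SECTION 4

### B.1 Proof of Theorem 4.1

We first show that a trajectory near the target is likely to stay there. We then show that a large $m$ brings it near. Constants may now also depend on $M$. We assume $\mu_0\ne\pi$, since otherwise nothing moves.

**Lemma B.1 (Staying near the target).** *There is $c_0>0$ such that the following holds for $\eta\le c_0$. Suppose $0<\delta\le1$ and $\Theta(y_0)\le c_0\delta$, and let $\tau_0=\inf\{n:E_n>E_0/\delta\}$. Then*

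$$\mathbb P(\tau_0<\infty)\le2\delta,\qquad\mathbb E[E_n\mathbf 1_{n<\tau_0}]\le2E_0.$$

*For $n<\tau_0$, we have $\|f_n\|_\infty\le\frac12$, and $\lambda_n\le\frac12$ for every draw.*

*Proof.* The case $E_0=0$ is trivial. Use Lemma A.4 with $B=\frac12$. By (9) and part (i) of that lemma, we may decrease $\epsilon_0$ so that $\Theta(y)\le\epsilon_0$ forces each of $\lambda$, $\|f\|_\infty$, and $\|f^+\|_\infty$ to be at most $\frac12$.

We claim that $\Theta(y_n)\le\epsilon_0$ for $n<\tau_0$. Suppose this holds at all earlier times. Then $\|f_n\|_\infty\le\frac12$, and $F_n\le F_0$ by (11). Since $(x\log x)''\ge\frac23$ on $[\frac12,\frac32]$,

$$\|y_n\|^2\le3F_n\le3\|y_0\|^2.$$

Thus $\Theta(y_n)\le\sqrt{3/\delta}\,\Theta(y_0)\le\epsilon_0$ for small $c_0$, which proves the claim.

By Lemma A.4(ii), the process

$$Z_n=E_n+2C_0\,\frac{E_0}{\delta}\,\Lambda(y_n),$$

stopped at $\tau_0$, is a nonnegative supermartingale. Lemma A.3 and (9) give $\Lambda(y_0)\le Cc_0\delta$, so $Z_0\le2E_0$ for small $c_0$. The expectation bound follows, and the maximal inequality gives the probability bound. ∎

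**Lemma B.2 (Reaching the neighborhood).** *There are $\kappa,\eta_0>0$ such that, for $\eta\le\eta_0$, some stopping time $\tau_1\ge1$ satisfies*

$$\mathbb P(\tau_1\le n)\le Cm^{-1/a}e^{\kappa\eta n}.$$

*For $n<\tau_1$, we have $\|\rho_n\|_\infty\le Ce^{-\kappa\eta n}$, $E_n\le C$, and $\eta\lambda_n\le\frac12$ for every draw.*

*Proof.* Choose $B$, depending only on $d,s,M$, with $\|\rho_0\|_\infty\le B-1$. Put $\kappa=e^{-B}$, $t_n=\eta n$, $L_n=\log(e+E_n)$, and $\xi_n=\|z_n-z_{\star,n}\|_1$. For a small $c_*\le1$, define

$$\Xi_n=\sum_{j<n}\eta e^{\kappa t_j}\xi_j,\qquad\tau_1=\inf\{n:\Xi_n>c_*\}.$$

**Step 1: a logarithmic estimate.** Let $\lambda^\star=\|\nabla u_\star\|_\infty+\|\nabla^2u_\star\|_\infty$. Elliptic $W^{2,q}$ regularity with $q>d$ gives $\|\nabla u_\star\|_\infty\le C\|f\|_\infty$. The equation $\mathcal Lu_\star=f$ then gives $\|\Delta u_\star\|_\infty\le C\|f\|_\infty$. Hence each smooth dyadic frequency block of $\nabla^2u_\star$ is bounded by $C\|f\|_\infty$. By Cauchy–Schwarz, the frequencies above $2^J$ contribute at most $C2^{-J}\sqrt E$. For all integers $J\ge1$, therefore,

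$$\lambda^\star\le C\big(J\|f\|_\infty+2^{-J}\sqrt E\big). \tag{16}$$

We also have $\lambda\le\lambda^\star+C\xi$ and $\|\mathcal Lu-f\|_\infty\le C\xi$.

**Step 2: bounds before $\tau_1$.** We prove by induction that

$$\|\rho_n\|_\infty\le Be^{-\kappa t_n},\qquad L_n\le L_*\qquad(n<\tau_1),$$

where $L_*$ is fixed below. By (9), for $\eta_0$ small in terms of $L_*$, the second bound gives $\eta\lambda_n\le\frac12$.

Assume both bounds for $j<n$. Taking $J=\lceil2(\kappa t_j+L_j)\rceil$ in (16) gives

$$\lambda_j^\star\le C(1+t_j)e^{-\kappa t_j}L_j. \tag{17}$$

Apply Lemma A.4(i) with the bound $\|f_j\|_\infty\le e^B$, sum over $j$, and use $\Xi_n\le1$. This gives

$$L_n\le C+C\sum_{j<n}\eta(1+t_j)e^{-\kappa t_j}L_j.$$

The constants here do not involve $L_*$. The discrete Grönwall inequality bounds $L_n$ by a constant independent of $n,\eta,m$, and we take that constant as $L_*$.

For $|x|\le B$ and $\eta\le\kappa$, we have $|x-\eta(e^x-1)|\le(1-\kappa\eta)|x|$. Also, $\lambda\le\lambda^\star+C\xi$ and $\eta\lambda\le\frac12$ imply $\eta^2\lambda^2\le(\eta\lambda^\star)^2+C\eta\xi$. Thus (10) gives

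$$\|\rho_{j+1}\|_\infty\le e^{-\kappa\eta}\|\rho_j\|_\infty+C\eta\xi_j+C(\eta\lambda_j^\star)^2.$$

Multiplying by $e^{\kappa t_{j+1}}$, summing, and using (17), we obtain

$$e^{\kappa t_n}\|\rho_n\|_\infty\le B-1+Cc_*+C\eta L_*^2.$$

This is at most $B$ when $c_*$ and $\eta_0$ are small, which closes the induction.

**Step 3: the probability bound.** Put $\zeta=z_\star\mathbf 1_{A^c}$. Then $z-z_\star=-\zeta+G_A^{-1}(G\zeta)_A$. Since $s-1>d/2$, Lemma A.1 gives $\xi\le C\|\zeta\|_{H^{s-1}}$. Assumption 3.1 implies $\nu_k\ge c|k|^{-a}$, so for a fixed state

$$\mathbb E\xi\le C\sqrt E\,\sup_{k\neq0}\frac{e^{-m\nu_k/2}}{|k|}\le Cm^{-1/a}\sqrt E.$$

Therefore $\mathbb E\,\Xi_{n\wedge\tau_1}\le Cm^{-1/a}e^{\kappa t_n}$, and Markov's inequality finishes the proof. ∎

*Proof of Theorem 4.1.* **The event.** Let $\theta=(1-\vartheta)/2$. We start Lemma B.1 at one of two deterministic times $n_1$.

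- At $n_1=0$, boundedness of the density ratio gives $\|y_0\|^2\le CF_0$. Hence $\Theta(y_0)\le c_0\delta$ with $\delta=CF_0^\theta$.
- At $n_1=\lceil\log m/(2a\kappa\eta)\rceil$, Lemma B.2 gives $\mathbb P(\tau_1\le n_1)\le Cm^{-1/(2a)}$. On the complement, $\Theta(y_{n_1})\le c_0\delta$ with $\delta=Cm^{-\theta/a}$.

Choose the option with the smaller $\delta$. Bounding a minimum by a geometric mean and using $F_0\le C$, we get $\delta\le C(F_0/m)^\gamma$ with $\gamma=\theta/(2a)$. If $\delta>1$, the theorem holds with $\Omega_0=\emptyset$.

Otherwise, let $\tau=\tau_1$ on $\{\tau_1\le n_1\}$. On the complement, let $\tau$ be $n_1$ plus the exit time of Lemma B.1 started from $y_{n_1}$. The event $\Omega_0=\{\tau=\infty\}$ has probability at least $1-C\delta$.

The two lemmas and (11) show that (a) holds on $\{n<\tau\}$ for every next draw, after decreasing $\eta_0$. They also give $\mathbb E[E_n\mathbf 1_{n<\tau}]\le C$, and $\sup_nE_n\le C/\delta$ on $\Omega_0$. This proves (a) and (b).

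**The rate.** By Lemma A.1, for every $r\ge1$,

$$\mathbb E[\mathcal D_n\mid A_0,\dots,A_{n-1}]\ge c\|y_n\|_{\sqrt p}^2\ge c\,p(r)\big(F_n-Cr^{-2s}E_n\big).$$

The sequence $g_n=\mathbb E[F_n\mathbf 1_{n<\tau}]$ is nonincreasing. For some constant $C_*\ge g_0$, it therefore satisfies

$$g_{n+1}-C_*r^{-2s}\le\big(1-c\eta\,p(r)\big)\big(g_n-C_*r^{-2s}\big).$$

Take $r=2^j$. Then $C/(\eta\,p(2^j))$ steps reduce the bound $2C_*4^{-s(j-1)}$ to $2C_*4^{-sj}$. Now sum over $1\le j\le J$, using (4) and $\omega(2r)\le\omega(r)/2$. We find

$$g_n\le2C_*4^{-sJ}\quad\text{whenever}\quad\eta n\ge C'\Big(J+\frac1{m\,\omega(2^J)}\Big).$$

For $J=0$ the bound always holds. Choose

$$J=\min\Big\{\Big\lfloor\frac{\eta n}{2C'}\Big\rfloor,\ \log_2K\Big(\frac{\eta mn}{2C'}\Big)\Big\}.$$

Since $K(t/2)\ge K(t)/2$, this proves (3). ∎

### B.2 Proof of Theorem 4.2

Chizat et al. (2026a) test sharpness on a single mode of a linearized equation. We use such initial data in the nonlinear random scheme.

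*Proof.* Take $f_0=\epsilon|k|^{-s}e_k$. For $\epsilon$ small in terms of $d,s,M$, we have $\|\log(1+f_0)\|_{H^s}\le M$ for every $k\ne0$. Since $V=0$, we have $G=I$ and $z_n=(b_n)_{A_n}$, where $b_{n,l}=\int e_l\,d\mu_n$.

By induction, $b_{n,l}=0$ unless $l\in\mathbb Zk$. Indeed, this says that $\mu_n$ is invariant under the translations that fix $e_k$, and the next map then commutes with those translations.

Let $S_n=\sup_{l\ne0}|b_{n,l}|/|l|$ and $N_n=|A_n\cap\mathbb Zk|$. Then

$$|b_{n+1,l}-b_{n,l}|\le\eta\|\nabla e_l\|_\infty\|\nabla u_n\|_\infty\le2\eta|l|N_nS_n.$$

Hence $S_{n+1}\ge(1-2\eta N_n)S_n$. It follows that $S_n\ge S_0/2=\epsilon|k|^{-s-1}/2$ whenever $2\eta\sum_{j<n}N_j\le\frac12$. Pinsker's inequality gives $S_n\le2\sqrt{F_n}/|k|$. If $\nu^{(j)}$ is the law used at step $j$, Markov's inequality therefore yields

$$\mathbb P\Big(F_n\ge\frac{\epsilon^2}{16}|k|^{-2s}\Big)\ge1-4\eta m\sum_{j<n}\nu^{(j)}(\mathbb Zk).$$

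For (a), dyadic summation and $a'>1$ give $\nu(\mathbb Zk)\le C\omega(|k|)$. Take $k$ on a coordinate axis with $|k|=2^iK(\eta mn)$. Then $\eta mn\,\omega(|k|)\le2^{1-i}$, so a large constant $i$ suffices.

For (b), primitive lattice vectors have positive density when $d\ge2$. The ball of radius $r\ge1$ thus contains at least $cr^d$ vectors $k$ whose sets $\mathbb Zk\setminus\{0\}$ are disjoint. One of them has $\sum_{j<n}\nu^{(j)}(\mathbb Zk)\le n/(cr^d)$. Take $r=C(1+\eta mn)^{1/d}$. ∎

### B.3 Proof of Proposition 4.3

*Proof of (a).* For any law, $|b_k|\le\|\mathcal L\varphi_k\|_\infty\le C$. Thus $\|z\|\le C\sqrt m$ and $\lambda\le Cm$. For $\eta\le c_V/m$, inequality (11) applies and gives the claim. ∎

The mechanism in (b) is the moment explosion of Euler schemes with superlinear drift (Hutzenthaler et al., 2011). Although the ridges are bounded, their spans approximate such drifts.

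*Proof of (b).* In this proof, constants may depend on $m$ and $c$. Let $\bar n=\lceil2\log(1/\eta)\rceil$, and suppose that (2) holds along a sequence $\eta\to0$. Summing (2) and using the entropy inequality $\mathbb E_\mu[x_1^2/4]\le F+\log\mathbb E_\pi e^{x_1^2/4}$, we get, almost surely,

$$\max_{n<\bar n}\mathcal D_n\le C/\eta,\qquad\mathbb E_{\mu_{\bar n}}[x_1^2]\le C. \tag{18}$$

**Step 1: passage to polynomials.** By dominated convergence, the left sides of (18) are continuous in the sampled parameters wherever the Gram matrices are invertible. The parameter law has full support. So (18) also holds when every step uses the span of $\cos(j\epsilon x_1)$, $1\le j\le m$.

Modulo constants, this span has the basis $(2\sin(\epsilon x_1/2)/\epsilon)^{2j}$. As $\epsilon\to0$, these functions and their first two derivatives converge locally uniformly to those of $x_1^{2j}$, with uniform polynomial bounds. All moments of $\mu_0$ are finite. Induction over the $\bar n$ steps and dominated convergence therefore give (18) for the span of the Hermite polynomials $\mathrm{He}_{2j}(x_1)$, $1\le j\le m$.

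Since $\mathcal L\mathrm{He}_i=i\,\mathrm{He}_i$ and $\mathbb E_\pi\mathrm{He}_i^2=i!$, this scheme moves the first coordinate by

$$X_{n+1}=X_n-\eta\sum_{j=1}^m\frac{h_{n,j}}{(2j)!}\mathrm{He}_{2j-1}(X_n),\qquad h_{n,j}=\mathbb E\,\mathrm{He}_{2j}(X_n).$$

Its dissipation is $\mathcal D_n=\sum_jh_{n,j}^2/(2j)!$.

**Step 2: explosion.** By (18), $|h_{n,j}|\le C\eta^{-1/2}$. On bounded sets, each step therefore moves points by $O(\sqrt\eta)$. Since $\bar n\sqrt\eta\to0$, we have $\max_{n\le\bar n}|X_n-X_0|\to0$ pointwise.

The polynomial $\mathrm{He}_{2m}$ is bounded below, and $h_{0,m}=2^{-m}(2m-1)!!>0$. Fatou's lemma gives $\min_{n\le\bar n}h_{n,m}\ge h_{0,m}/2$ for small $\eta$.

Each update is thus a polynomial of degree $2m-1\ge3$ whose leading coefficient has modulus at least $c'\eta$. Hence $X_{\bar n}$ is a polynomial in $X_0$ of degree $D=(2m-1)^{\bar n}\ge\eta^{-2}$, and its leading coefficient has modulus at least $(c'\eta)^{D/2}$. Since $\mu_0\ge c''\pi$, Hermite orthogonality gives

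$$\mathbb EX_{\bar n}^2\ge c''(c'\eta)^DD!\ge c''(c'\eta D/e)^D\longrightarrow\infty.$$

This contradicts (18). ∎

### B.4 Proof of Corollary 4.4

We couple the particles to the population scheme through an $H^{-1}$ estimate, in the manner of Loeper (2006).

*Proof.* Choose $C_1$ so that the right side of (3) is at most $Cm^{-2s/a}$. Below, $P$ denotes a power of $m$ whose exponent may increase from line to line but does not depend on $N$. We choose $C_2$ last.

Run the population scheme with the same frequencies as the particle scheme. Outside an event of probability $\delta+Cm^{-\gamma}$, the event $\Omega_0$ occurs, $F_n\le C\delta^{-1}m^{-2s/a}$, and all $mn$ frequencies have norm at most $P$. The last assertion uses $a>d$. Condition on such frequencies.

Let $X_j^i$ be the particles. Let $\bar X_j^i$ be the same initial points moved by the population maps, so that they are i.i.d. with law $\mu_j$. Working with lifts to $\mathbb R^d$, put $\Delta_j^2=N^{-1}\sum_i|X_j^i-\bar X_j^i|^2$.

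By Chebyshev's inequality and a union bound, outside probability $1/m$, the following are within $PN^{-1/2}$ of their means for all $j<n$ and $k,l\in A_j$:

- the entries $\widehat G_{kl}$;
- the averages of $\mathcal L\varphi_k$, $\nabla\varphi_k\cdot\nabla\varphi_l$, and $\nabla\mathcal L\varphi_k\cdot\nabla\mathcal L\varphi_l$ over the points $\bar X_j^i$.

Write $|\zeta|_\pm$ for the norm with weight $(1+|k|)^{\pm1}$. Since $\mu_j$ has bounded density, for every $\zeta$ supported on $A_j$ the empirical $L^2$ norms of $\nabla u_\zeta$ and $\nabla\mathcal Lu_\zeta$ over the $\bar X_j^i$ are at most $C|\zeta|_-$ and $C|\zeta|_+$, respectively. Taylor's formula then gives

$$|\langle\widehat b_j-b_j,\zeta\rangle|\le\epsilon_j|\zeta|_+,\qquad\epsilon_j=C\Delta_j+P(\Delta_j^2+N^{-1/2}).$$

Moreover, $\widehat z_j=G_{A_j}^{-1}\widehat b_j+O(PN^{-1/2})$. Duality and Lemma A.1 yield $|\widehat z_j-z_j|_-\le C\epsilon_j$. Thus $\eta\|\nabla^2\widehat u_j\|_\infty\le\frac12+P\epsilon_j$, and

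$$\Delta_{j+1}\le\big(\tfrac32+P\epsilon_j\big)\Delta_j+C\epsilon_j.$$

As long as $\Delta_j$ is below a fixed negative power of $m$, this gives $\Delta_{j+1}\le C\Delta_j+PN^{-1/2}$. We have $\Delta_0=0$ and $C^n\le P$. For large $C_2$, induction therefore gives

$$\Delta_j+\|\widehat u_j-u_j\|_{C^2}\le PN^{-1/2}\qquad(j<n).$$

The fitted maps are consequently diffeomorphisms. The fitted and population trajectories of any starting point stay within $PN^{-1/2}$ of each other. For either composition $T$,

$$\mathsf{KL}(T_\#\mu_0\|\pi)=F_0+\mathbb E_{\mu_0}\big[V\circ T-V-\log\det\nabla T\big].$$

Expand the log-determinant by the chain rule, and use $\|u_j\|_{C^3}\le P$ and $\eta\|\nabla^2u_j\|_\infty\le\frac12$. The two KL divergences then differ by at most $PN^{-1/2}$, which is at most $m^{-2s/a}$ for large $C_2$. ∎
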